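\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\bf Sharp Stability Rates for Bagging in Arbitrary Norms via Vector-Valued U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging stabilizes every bounded learning algorithm whose output is a number or a vector in a Hilbert space, with no assumptions on the data. Many outputs, however, are compared in norms that are not Hilbertian, and in some of these the guarantee is known to fail. We determine when it holds and at what rate. For any norm and any bounded set of outputs, the worst-case leave-one-out stability of bagging with $s\le n/2$ out of $n$ observations equals, up to universal constants, $s/n$ times the Rademacher complexity of that set. For the unit ball of a Banach space we find the rate for the deletion of $k\le n/2$ observations, and obtain a dichotomy. If the space has trivial type, the elementary bound given by the chance that a subsample contains a deleted point is exact. Otherwise the rate is polynomial, and it is governed by the dual space when $k\le s$ and by the space itself when $k\ge s$. In this second case, for $k\le s$, no method that preserves the risk of the base algorithm up to a constant factor has a better rate than bagging.
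\end{abstract}

\section{Introduction}\label{sec:intro}

Bagging \cite{Breiman96} fits a base algorithm to many random subsamples of the training data and averages the results. It was proposed as a remedy for algorithms that react strongly to small changes in their input, and it is a central ingredient of random forests \cite{Breiman01}. Insensitivity to such changes, known as algorithmic stability, has since become a standard hypothesis in learning theory. It yields generalization bounds \cite{BE02} and coverage guarantees for prediction intervals \cite{BCRT21}, but it is rarely possible to verify for a complicated algorithm.

Early explanations of the stabilizing effect were limited in scope. B\"uhlmann and Yu \cite{BY02} analyzed particular hard-threshold rules. Elisseeff, Evgeniou and Pontil \cite{EEP05} treated general base algorithms, but unless the base algorithm is already stable their bounds require subsamples that are a vanishing fraction of the data. Soloff, Barber and Willett \cite{SBW24a} removed these restrictions. They proved that for every bounded real-valued algorithm and every dataset of size $n$, deleting a random observation changes the bagged prediction by $O(n^{-1/2})$, even when each subsample contains half of the data.

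The same authors extended this guarantee to outputs in a Hilbert space \cite{SBW24b} and applied it to classification \cite{SBW24c}. More recently, Barber and Samworth \cite{BS26} developed a general framework for stability by ensembling, and Ma and Sun \cite{MS26} studied the resampling of features. These guarantees also measure vector outputs in a Hilbert norm. That is a real restriction. A fitted function that will be queried at unforeseen points is naturally measured in the supremum norm, a covariance estimate in the operator norm, and a predictive distribution in total variation or Wasserstein distance. The Hilbert-space bound does not extend to all such norms: \cite{SBW24b} gives a counterexample in total variation, together with upper bounds for Banach spaces that depend on the output set. To our knowledge, no necessary and sufficient condition was known for bagging to stabilize all algorithms in a given norm.

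We give such a condition, along with sharp rates. First, for an arbitrary bounded output set, the leave-one-out stability of bagging is equivalent to a Rademacher complexity. It follows that bagging stabilizes every algorithm exactly when the output set is learnable as a class of functions on the dual unit ball. Second, for the unit ball of any Banach space, we determine the effect of deleting $k$ observations, for all subsample sizes $s\le n/2$ and all $k\le n/2$. An elementary argument gives stability when $sk=o(n)$. We show that this condition is necessary in spaces of trivial type, while in all other spaces the condition $sk=o(n^2)$ suffices. Third, in the latter spaces and for $k\le s$, bagging has the best rate among all procedures that retain the accuracy of the base algorithm.

Section \ref{sec:background} sets up the problem and collects the tools from Banach space theory. Section \ref{sec:rad} relates stability to Rademacher complexity and evaluates the rate for several common output sets. Section \ref{sec:banach} contains the dichotomy, its version for finitely many subsamples, and the optimality theorem. All proofs are in the appendices.

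\section{Background}\label{sec:background}

Let $X\ne\{0\}$ be a real Banach space with closed unit ball $B_X$ and dual $X^*$, and let $W\subset X$ be nonempty and bounded. A \emph{base learner} is a symmetric function $h:\Z^s\to W$ on some sample space $\Z$. Given data $D=(z_1,\dots,z_n)$, the bagged output is the vector-valued U-statistic \cite{Hoeffding48}
\[
U(D)=\binom ns^{-1}\sum_{S\subset[n],\,|S|=s}h(D_S).
\]
Subsamples are drawn without replacement unless we say otherwise. A randomized or asymmetric learner is covered by averaging it over its seed and the order of its arguments. This replaces $W$ by its closed convex hull, which changes none of the bounds below. For a random vector $V$ we write $\|V\|_2=(\E\|V\|^2)^{1/2}$.

\begin{definition}[stability of bagging]\label{def:beta}
Let $s,k\ge1$ with $s+k\le n$. Let $J$ be a uniformly random $k$-subset of $[n]$, let $D_{-J}$ be the data with the observations in $J$ deleted, and put $\Delta_J=U(D)-U(D_{-J})$. Define
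\[
\beta_1(n,s,k;W)=\sup\E\|\Delta_J\|,\qquad \beta_2(n,s,k;W)=\sup\|\Delta_J\|_2,
\]
where the suprema are over all sample spaces, all $W$-valued base learners and all datasets of size $n$.
\end{definition}

For $k=1$, $\beta_2$ is the mean-square stability studied in \cite{SBW24b}. Since $\beta_1\le\beta_2$, we prove upper bounds for $\beta_2$ and lower bounds for $\beta_1$.

Two known bounds serve as points of comparison. The vector $U(D_{-J})$ is the mean of $h(D_S)$ conditional on $S\cap J=\emptyset$. Hence in every Banach space we have the \emph{overlap bound}
\begin{equation}\label{eq:overlap}
\beta_2(n,s,k;B_X)\le 2\left\{1-\binom{n-k}{s}\Big/\binom ns\right\},
\end{equation}
which is of order $\min(1,sk/n)$. In a Hilbert space, \cite{SBW24b} gives the much smaller bound
\begin{equation}\label{eq:hilbert}
\beta_2(n,s,1;B_X)\le\sqrt{\frac{s}{(n-1)(n-s)}}.
\end{equation}
At $s=n/2$ and $k=1$, the first bound is a constant and the second is of order $n^{-1/2}$. The following quantities determine where between the two a given problem lies. Throughout, $\eps_1,\eps_2,\dots$ are independent uniform signs.

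\begin{definition}[Rademacher averages]
For a Banach space $Y$ and a bounded set $W\subset X$, let
\[
\tau_m(Y)=\sup_{y_1,\dots,y_m\in B_Y}\frac1m\E\Big\|\sum_{i=1}^m\eps_iy_i\Big\|,\qquad
\R_m(W)=\sup_{\phi_1,\dots,\phi_m\in B_{X^*}}\frac1m\E\sup_{w\in W}\sum_{i=1}^m\eps_i\ip{\phi_i}{w}.
\]
\end{definition}

Thus $\R_m(W)$ is the worst-case Rademacher complexity of $W$, viewed as a class of functions on $B_{X^*}$. Note that $\R_m(B_X)=\tau_m(X^*)$ and $\tau_1(X)=1$. Both sequences are nonincreasing in $m$ (Lemma \ref{lem:basic}).

The space $X$ has \emph{nontrivial type} if there are $t>1$ and $C$ such that $\E\|\sum\eps_ix_i\|\le C(\sum\|x_i\|^t)^{1/t}$ for all finite sequences in $X$. Otherwise it has \emph{trivial type}. The spaces $L_q$ with $1<q<\infty$ have nontrivial type, whereas infinite-dimensional $L_1$ and $L_\infty$ spaces do not. We use three classical facts; see \cite{Maurey03} for a survey.

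\begin{description}
\item[(F1)] \cite{Pisier73,Maurey03} If $X$ has nontrivial type then so does $X^*$. Hence $\tau_m(X)$ and $\tau_m(X^*)$ are $O(m^{-c})$ for some $c>0$. If $X$ has trivial type, then for every $d$ and $\eta>0$ there are unit vectors $e_1,\dots,e_d$ with $\|\sum a_je_j\|\ge(1-\eta)\sum|a_j|$ for all real $a_j$.
\item[(F2)] \cite{LO94} In every Banach space, $\|\sum\eps_iy_i\|_2\le\sqrt2\,\E\|\sum\eps_iy_i\|$.
\item[(F3)] \cite{Pisier82} If $X$ has nontrivial type, there is $K_0\ge1$ such that, for all $n,j\ge1$, the projection onto the Walsh functions of degree $j$ has norm at most $K_0^j$ on $L_2(\{-1,1\}^n;X)$.
\end{description}

The last fact is what allows us to use the Hoeffding decomposition without an inner product.

\begin{definition}[Hoeffding decomposition]
Let $\Omega$ be a product of $n$ finite probability spaces, and let $E_i$ be the operator that averages a function $F:\Omega\to X$ over its $i$th argument. For $0\le j\le n$ and a scalar $z$, put
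\[
H_j=\sum_{|A|=j}\ \prod_{i\in A}(\mathrm{Id}-E_i)\prod_{i\notin A}E_i,\qquad
T_z=\sum_{j=0}^nz^jH_j=\prod_{i=1}^n\{z\,\mathrm{Id}+(1-z)E_i\}.
\]
Then $F=\sum_jH_jF$ and $H_0F=\E F$.
\end{definition}

\begin{lemma}\label{lem:pisier}
If $X$ has nontrivial type, there is $K=K(X)\ge1$ such that $\|H_jF\|_2\le K^j\|F\|_2$ for every finite product space $\Omega$, every $F:\Omega\to X$ and every $j\ge1$.
\end{lemma}

This lemma is essentially due to Pisier \cite{Pisier82}. Because we need it for strongly biased coordinates, Appendix \ref{app:A} derives it from the familiar statement (F3).

\section{Stability and Rademacher Complexity}\label{sec:rad}

We begin with the deletion of one observation. Here the answer is sharp up to universal constants for every norm and every output set.

\begin{theorem}\label{thm:loo}
Let $n\ge2$, $1\le s<n$ and $m=\min(s,n-s)$. Then
\[
2^{-12}\,\frac sn\,\R_m(W)\le\beta_1(n,s,1;W)\le\beta_2(n,s,1;W)\le12\,\frac sn\,\R_m(W).
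\]
If each subsample instead consists of $s\le n$ draws with replacement, the same bounds hold with $m=s$ and with $28$ in place of $12$.
\end{theorem}

The proof is in Appendix \ref{app:B}. It assigns to each observation the functional that best detects the effect of deleting it. The total effect is then bounded by the deviation, uniformly over $W$, between the average of these functionals on a subsample and their average on the whole dataset. In a Hilbert space $\R_m(B_X)$ is of order $m^{-1/2}$, and we recover \eqref{eq:hilbert} up to a constant.

For the deletion of $k$ observations, the triangle inequality would lose a factor $k$. The next result does much better.

\begin{theorem}\label{thm:group}
If $1\le k\le s\le n/2$, then
\[
2^{-12}\,\frac sn\,\R_{\fl{s/k}}(W)\le\beta_1(n,s,k;W)\le\beta_2(n,s,k;W)\le6\,\R_{\fl{(n-s)/k}}(W).
\]
\end{theorem}

When $s$ is proportional to $n$, both sides are of order $\R_{\fl{n/k}}(W)$, so only the fraction of deleted data matters. The two theorems give a qualitative characterization. Say that $W$ \emph{$\gamma$-shatters} $\phi_1,\dots,\phi_v\in B_{X^*}$ if there are reals $t_j$ such that, for every sign vector $\eta$, some $w\in W$ has $\eta_j(\ip{\phi_j}{w}-t_j)\ge\gamma$ for all $j$. The supremum of such $v$ is the \emph{fat-shattering dimension} of $W$ at scale $\gamma$.

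\begin{corollary}\label{cor:learn}
Fix $p\in(0,1/2]$ and let $s=\fl{pn}$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\beta_2(n,s,1;W)\to0$;
\item[(ii)] $\beta_2(n,s,k_n;W)\to0$ for every sequence $k_n=o(n)$;
\item[(iii)] $W$ has finite fat-shattering dimension at every scale.
\end{enumerate}
For $W=B_X$ they hold if and only if $X$ has nontrivial type.
\end{corollary}

\begin{remark}
Condition (iii) is the criterion of \cite{ABCH97} for distribution-free uniform convergence, and its connection with type is studied in \cite{MS04}. Here it arises although the data are deterministic and there is no loss function.
\end{remark}

\subsection{Rates for Common Output Sets}

Theorem \ref{thm:loo} reduces the stability of bagging to a familiar calculation. Appendix \ref{app:examples} carries it out in the following cases.

\begin{proposition}\label{prop:examples}
Let $s\le n/2$ and $d\ge2$. For each row of the table, up to universal constants,
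\[
\beta_1(n,s,1;W)\asymp\beta_2(n,s,1;W)\asymp\frac{\min(s,\sqrt{sv})}{n}.
\]
\begin{center}\small\upshape
\begin{tabular}{llll}
\hline
& Output set $W$ & Norm & $v$\\
\hline
(a) & $\{0,1\}$-valued class of VC dimension $V\ge1$ & supremum & $V$\\
(b) & distributions on $d$ points & $\ell_1$ & $\log d$\\
(c) & distributions on the Euclidean unit ball of $\mathbb R^d$ & Wasserstein-1 & $d$\\
(d) & $d\times d$ matrices of norm at most one & operator & $d$\\
(e) & $d\times d$ matrices of norm at most one & nuclear & $\log d$\\
\hline
\end{tabular}
\end{center}
\end{proposition}

Row (a) concerns the vote shares of an ensemble of classifiers. The guarantee of \cite{SBW24a} holds at a fixed test point. Row (a) allows the test point to be chosen after the deletion, and shows that the price is a factor $\sqrt{\min(s,V)}$. Row (c) shows that averaging over all subsamples gives a parametric rate in Wasserstein distance in every dimension. Rows (d) and (e) show that two norms in duality can behave very differently. With half-sampling, stability requires $d=o(n)$ in the operator norm, but only $\log d=o(n)$ in the nuclear norm.

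\section{Rates in Banach Spaces}\label{sec:banach}

We now assume only that the output is bounded, so that $W=B_X$. When $s=o(n)$ and $k$ is large, the two bounds in Theorem \ref{thm:group} are far apart. The theorems of this section close that gap, cover the case $k>s$, and compare bagging with all other procedures.

\subsection{Bounds for Complete and Incomplete Ensembles}

\begin{theorem}\label{thm:main}
Let $1\le s,k\le n/2$.
\begin{enumerate}
\item[(a)] If $X$ has trivial type, the overlap bound is exact:
\[
\beta_1(n,s,k;B_X)=\beta_2(n,s,k;B_X)=2\left\{1-\binom{n-k}{s}\Big/\binom ns\right\}.
\]
\item[(b)] If $X$ has nontrivial type, let $K$ be as in Lemma \ref{lem:pisier} and put
\[
\Psi=\begin{cases}\dfrac sn\,\tau_{\fl{s/k}}(X^*),&k\le s,\\[2ex] \dfrac kn\,\tau_{\fl{k/s}}(X),&k\ge s.\end{cases}
\]
Then $2^{-12}\Psi\le\beta_1(n,s,k;B_X)\le\beta_2(n,s,k;B_X)\le2^{11}K\Psi$.
\end{enumerate}
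\end{theorem}

In case (a), stability holds if and only if $sk=o(n)$. In case (b), $\Psi$ lies between constant multiples of $\sqrt{sk}/n$ and a positive power of $sk/n^2$, by Lemma \ref{lem:basic}(iv) and (F1). Stability therefore holds if and only if $sk=o(n^2)$. No Banach space has an intermediate threshold.

For example, let $X$ be an infinite-dimensional $L_q$ space or a Schatten $q$-class, with $1<q<\infty$ and $1/q+1/q'=1$. The known types of these spaces \cite{Maurey03,TJ74} give $\tau_m(X)\asymp m^{-1/\max(2,q')}$, with constants depending on $q$. Hence
\[
\Psi\asymp\frac sn\Big(\frac ks\Big)^{1/\max(2,q)}\quad(k\le s),\qquad
\Psi\asymp\frac kn\Big(\frac sk\Big)^{1/\max(2,q')}\quad(k\ge s).
\]
Take $q=4$ and $s=k=\sqrt n$. The overlap bound is a constant and Theorem \ref{thm:group} gives $n^{-1/8}$, whereas the true rate is $n^{-1/2}$.

The upper bound in (b) is proved in Appendix \ref{app:main}. We enlarge the subsample and the deleted set to two disjoint random sets whose coordinates are independent across observations. Conditioning on one of these sets multiplies the $j$th Hoeffding component of a function of the other by a factor $(O(\max(s,k)/n))^j$. Peng, Coleman and Mentch \cite{PCM22} use this kind of damping of higher-order components to handle real-valued ensembles with $s=o(n)$. There the components are orthogonal, and here Lemma \ref{lem:pisier} takes the place of orthogonality. Pisier's theorem has been used in a similar way to prove vector-valued spectral gaps \cite{Lafforgue09,MN14}.

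In practice one averages over $N$ independent uniform subsamples. Let $\beta_1^{(N)}$ and $\beta_2^{(N)}$ be defined as in Definition \ref{def:beta} for this incomplete ensemble. The refit uses fresh subsamples, and the expectation includes both sets of draws.

\begin{theorem}\label{thm:finite}
Let $X$ be any Banach space, $W=B_X$ and $2N\le\binom ns$. Then
\[
\max\Big\{\beta_1,\ \frac{\tau_N(X)}{2e}\Big\}\le\beta_1^{(N)}\le\beta_2^{(N)}\le\beta_2+16\,\tau_N(X).
\]
\end{theorem}

For $s\le n/2$, the leave-one-out stability of an incomplete ensemble is therefore of order $(s/n)\tau_s(X^*)+\tau_N(X)$. The dual space determines how many observations are needed, and the space itself determines how many subsamples are needed.

\subsection{Optimality of Bagging}

The lower bounds so far apply only to bagging. A different procedure might, for instance, attain the Hilbert-space rate in $L_4$. Since a constant output is perfectly stable, any comparison must require some accuracy.

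\begin{definition}[faithful estimator]
Let $\lambda\ge1$. A possibly randomized estimator $G:\Z^n\to X$ is \emph{$\lambda$-faithful} to $h$ if, for every distribution $P$ on $\Z$ and every $w\in X$,
\[
\E_{D\sim P^n}\|G(D)-w\|\le\lambda\,\big(\E_{Z\sim P^s}\|h(Z)-w\|^2\big)^{1/2}.
\]
\end{definition}

Bagging is $1$-faithful by Jensen's inequality. A general faithful estimator may be nonlinear, may use unlimited computation, and may be designed with full knowledge of $h$.

\begin{theorem}\label{thm:opt}
Let $X$ have nontrivial type, let $\lambda\ge1$, and let $a$ be an integer with $\tau_a(X)\le1/(768\lambda)$. Suppose that $1\le k\le s\le n/2$ and $s\ge2a$. There are a finite set $\Z$ and a base learner $h:\Z^s\to B_X$ with the following property. For every $G$ that is $\lambda$-faithful to $h$ and every $G':\Z^{n-k}\to X$, which may share its random seed with $G$,
\[
\sup_P\ \E_{D\sim P^n}\|G(D)-G'(D_{-J})\|\ \ge\ \frac{1}{3072\,a}\cdot\frac sn\,\tau_{\fl{s/k}}(X^*).
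\]
\end{theorem}

By (F1), $a$ can be chosen to depend only on $X$ and $\lambda$, so the bound matches Theorem \ref{thm:main}(b). Thus, in every space where bagging improves on the overlap bound, its rate for $k\le s$ is optimal, even against competitors that need only be stable on i.i.d.\ data. The dependence on $a$ is also informative in growing dimension. For $d\times d$ matrices in the operator norm one can take $a=O(\lambda^2\log d)$. For fixed $\lambda$ and $s\ge2a$, row (d) of Proposition \ref{prop:examples} is then optimal up to a factor $\log d$. The proof, in Appendix \ref{app:opt}, uses the integration by parts that underlies fingerprinting lower bounds in privacy \cite{DSSUV15}.

\section{Discussion}

The assumption-free stability of bagging does not depend on an inner product. It holds exactly when the output set satisfies a uniform law of large numbers on the dual ball, and for a unit ball exactly when the space has nontrivial type. For unit balls we have determined the rate as a function of the sample size, the subsample size, the number of deletions and the number of subsamples.

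Our results have three limitations. As in \cite{SBW24a,SBW24b}, the deleted observations are random. For an adversarial choice the overlap bound is attained already on the real line, by a learner that reports whether its subsample meets a fixed set. For output sets other than unit balls, we have not found the sharp rate when $k\to\infty$ and $s=o(n)$. Finally, Theorem \ref{thm:opt} makes no claim about nonlinear procedures when $k>s$ or when the space has trivial type.

\appendix

\section{Proofs in Section \ref{sec:background}}\label{app:A}

\subsection{The Hoeffding Projections}

\noindent\textbf{Proof of Lemma \ref{lem:pisier}:} The complexification of $X$ is isomorphic to $X\oplus X$ and so has nontrivial type. We work there, with the constant $K_0$ of (F3). On the uniform cube, $\|T_z\|\le\sum_{j\ge0}(K_0|z|)^j\le2$ whenever $|z|\le1/(2K_0)$.

Let $Z,Z'$ be independent samples from $\Omega$. For $\eta\in\{-1,1\}^n$, let $Z^\eta$ have $i$th coordinate $Z_i$ if $\eta_i=1$ and $Z_i'$ otherwise. For fixed $Z,Z'$, apply the cube operator $T_z$ to the function $\eta\mapsto F(Z^\eta)$, and call the result $\Phi(\eta;Z,Z')$. Integrating the cube bound over $Z,Z'$ gives $\|\Phi(\eps;Z,Z')\|_2\le2\|F\|_2$. Moreover $\Phi(\eta;Z,Z')=\Phi(\one;Z^\eta,Z^{-\eta})$, and $(Z^\eta,Z^{-\eta})$ has the law of $(Z,Z')$. Hence $\|\Phi(\one;Z,Z')\|_2\le2\|F\|_2$. Now
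\[
\E[\Phi(\one;Z,Z')\mid Z]=\sum_\eta\prod_{i=1}^n\frac{1+z\eta_i}{2}\ \E[F(Z^\eta)\mid Z]=T_{(1+z)/2}F(Z).
\]
Thus, on $\Omega$, we have $\|T_\zeta\|\le2$ for $|2\zeta-1|\le1/(2K_0)$. This includes $\zeta=e^{\mathrm it}/2$ with $|t|\le1/(2K_0)$.

Let $\ell=\lceil2\pi K_0\rceil$. Every point of the circle of radius $2^{-\ell}$ is the $\ell$th power of such a $\zeta$, and $T_{\zeta^\ell}=T_\zeta^\ell$. So $\|T_z\|\le2^\ell$ on that circle. Cauchy's formula gives $\|H_j\|\le2^{\ell(j+1)}\le4^{\ell j}$ for $j\ge1$. \hfill$\blacksquare$

\subsection{Rademacher Averages}

To treat $\tau_m$ and $\R_m$ together, let $\sigma$ be a continuous, convex, positively homogeneous function on a Banach space $Y$, and put
\[
R_m=\sup_{y_1,\dots,y_m\in B_Y}\frac1m\E\,\sigma\Big(\sum_{i=1}^m\eps_iy_i\Big).
\]
The norm of $Y$ gives $R_m=\tau_m(Y)$. The support function $\sigma_W(\phi)=\sup_{w\in W}\ip\phi w$ on $Y=X^*$ gives $R_m=\R_m(W)$. Part (iii) of the next lemma is the classical reduction to vectors of equal norm; compare \cite{BKT89}.

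\begin{lemma}\label{lem:basic}
Let $y_1,\dots,y_m\in Y$.
\begin{enumerate}
\item[(i)] $R_m$ is nonincreasing and $mR_m$ is nondecreasing.
\item[(ii)] If $(\xi_1,\dots,\xi_m)$ is an integrable real random vector whose law is invariant under changing the sign of any coordinate, then $\E\sigma(\sum\xi_iy_i)\ge\E\sigma(\sum\eps_i\,\E|\xi_i|\,y_i)$.
\item[(iii)] $\E\sigma(\sum\eps_iy_i)\le\sqrt{8m}\,R_m\,(\sum\|y_i\|^2)^{1/2}$.
\item[(iv)] $R_1\le\sqrt{2m}\,R_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A mean of $m+1$ vectors is the average of its leave-one-out means, so convexity gives the first claim. Appending a zero vector gives the second.

(ii) The vector $(\xi_i)$ has the law of $(\eps_i|\xi_i|)$ with the signs independent of $\xi$. Apply Jensen's inequality given the signs.

(iii) Rescale so that $\sum\|y_i\|^2=m$, and omit zero vectors. Let $\ell_i=\lceil\|y_i\|^2\rceil$, so that $\sum\ell_i\le2m$. Let the $\xi_i$ be independent sums of $\ell_i$ signs. By (F2), $\E|\xi_i|\ge\sqrt{\ell_i/2}$, so $y_i'=y_i/(\sqrt2\,\E|\xi_i|)$ lies in $B_Y$. By (ii) and (i),
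\[
\E\sigma\Big(\sum\eps_iy_i\Big)\le\sqrt2\,\E\sigma\Big(\sum\xi_iy_i'\Big)\le\sqrt2\cdot2mR_{2m}\le\sqrt8\,mR_m.
\]

(iv) Take all $m$ vectors equal, and use (ii) and $\E|\sum_{i\le m}\eps_i|\ge\sqrt{m/2}$.
\end{proof}

For a function $g$ on the $k$-subsets of $[n]$, let $g_T$ be its average over the $k$-subsets of $T$. Write $\bar g=g_{[n]}$, and let $\|g\|_2$ refer to a uniform $k$-subset. The next lemma is a finite-population variant of Hoeffding's blocking argument \cite{Hoeffding63}. The blocks are allowed to overlap, so that they can be independent.

\begin{lemma}\label{lem:blocks}
(i) Let $\bar V$ be the mean of $L$ independent copies of a finitely valued random vector $V$ in $Y$. Then
\[
\E\sigma(\pm(\bar V-\E V))\le6R_L\|V\|_2,\qquad\|\bar V-\E V\|_2\le8\tau_L(Y)\|V\|_2.
\]
(ii) Let $g$ be a $Y$-valued function on $k$-subsets of $[n]$, and let $T$ be a uniform $t$-subset with $t\ge Lk$. Then
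\[
\E\sigma(\pm(g_T-\bar g))\le6R_L\|g\|_2,\qquad\|g_T-\bar g\|_2\le8\tau_L(Y)\|g\|_2.
\]
\end{lemma}

\begin{proof}
(i) By symmetrization, the expectation of a continuous convex function of $\pm(\bar V-\E V)$ is at most its expectation at $(2/L)\sum_l\eps_lV_l$. Condition on the $V_l$ and apply Lemma \ref{lem:basic}(iii). This gives the first bound with constant $4\sqrt2<6$. For the squared norm, apply (F2) first, which gives the constant $8$.

(ii) Draw independent uniform $k$-subsets $J_1,\dots,J_L$. Their union has at most $t$ elements, and we let $T$ be a uniform $t$-subset containing it. The law of $(J_l,T)$ is invariant under permutations of $[n]$. Hence $T$ is uniform, and given $T$ each $J_l$ is a uniform $k$-subset of $T$. With $V_l=g(J_l)$ we get $g_T=\E[\bar V\mid T]$, and Jensen's inequality reduces (ii) to (i).
\end{proof}

\subsection{A Dual Form of Stability}

Fix a dataset and write $f(S)=h(D_S)$. Because the observations may be distinct, every $W$-valued function $f$ on $s$-subsets arises in this way. We have $\Delta_J=\bar f-f_{J^c}$. Let $(S,J)$ be a uniform pair of disjoint sets of sizes $s$ and $k$. For an $X^*$-valued function $g$ on $k$-subsets, define
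\[
\Gamma(f,g)=\E\ip{g(J)-\bar g}{f(S)-\bar f}.
\]
Conditioning on $J$ or on $S$ gives
\begin{equation}\label{eq:gamma}
\Gamma(f,g)=-\E\ip{g(J)}{\Delta_J}=\E\ip{g_{S^c}-\bar g}{f(S)}.
\end{equation}
Taking suprema over $f$ and over $B_{X^*}$-valued $g$ in either order, we obtain
\begin{equation}\label{eq:dual1}
\beta_1(n,s,k;W)=\sup_{g:\ g(J)\in B_{X^*}}\E\,\sigma_W(g_{S^c}-\bar g).
\end{equation}
For a given $f$, put $\delta=\|\Delta_J\|_2$. By the Hahn--Banach theorem we can choose $g(J)$ with $\|g(J)\|=\|\Delta_J\|$ and $\ip{g(J)}{\Delta_J}=-\|\Delta_J\|^2$. For this choice,
\begin{equation}\label{eq:dual2}
\|g\|_2=\delta,\qquad\delta^2=\Gamma(f,g)\le\E\,\sigma_W(g_{S^c}-\bar g).
\end{equation}

\section{Proofs in Section \ref{sec:rad}}\label{app:B}

Translating $W$ changes neither $\beta_1,\beta_2$ nor $\R_m=\R_m(W)$. We therefore assume that $0\in W$, so that $\sigma_W\ge0$.

\subsection{The Stability Bounds}

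All lower bounds in Section \ref{sec:rad} use one construction.

\begin{lemma}\label{lem:colour}
Suppose that either $k\le s\le n/2$ and $S$ is a uniform $s$-subset of $[n]$, or $k=1$, $n\ge2$, $s\le n$ and $S$ is the set of values of $s$ independent uniform draws from $[n]$. Let $L=\fl{s/k}$, $u=\lceil n/(64k)\rceil$ and $I=[2u]\subset[n]$. There are $\phi_i\in B_{X^*}$, $i\in I$, with
\[
\sum_{i\in I}\phi_i=0,\qquad\E\,\sigma_W\Big(\sum_{i\in S\cap I}\phi_i\Big)\ge2^{-10}L\R_L.
\]
\end{lemma}

\begin{proof}
Choose $\psi_1,\dots,\psi_L\in B_{X^*}$ with $\E\sigma_W(\sum\eps_c\psi_c)\ge L\R_L/2$. Divide $I$ into $u$ pairs, and give each pair an independent uniform color in $[L]$. Assign $\psi_c$ and $-\psi_c$ to the two members of a pair of color $c$. Then $\sum_{i\in S\cap I}\phi_i=\sum_c\xi_c\psi_c$, where $\xi_c$ is the signed number of members of color $c$ in $S$. Exchanging the two members of every pair of color $c$ preserves the law of $S$ and changes the sign of $\xi_c$ only. So Lemma \ref{lem:basic}(ii) applies, and $\E|\xi_c|$ does not depend on $c$.

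Call a pair \emph{split} if exactly one of its members is in $S$. Without replacement, this has probability $2s(n-s)/(n(n-1))\ge s/n$. With replacement, it has probability
\[
2\Big(1-\frac1n\Big)^s\Big\{1-\Big(1-\frac1{n-1}\Big)^s\Big\}\ge2\cdot\frac14\cdot\frac s{2n}=\frac s{4n}.
\]
In both schemes two given indices are both in $S$ with probability at most $s^2/n^2$. Hence two given pairs are both split with probability at most $4s^2/n^2$.

Let $M_c$ be the number of split pairs of color $c$. Then $|\xi_c|\ge\one\{M_c=1\}\ge M_c-M_c(M_c-1)$. Since $kL\le s\le2kL$, we have $us/(Ln)\ge1/64$ and $(u-1)s/(Ln)\le1/32$. Therefore
\[
\E|\xi_c|\ge\frac{us}{Ln}\Big\{\frac14-\frac{4(u-1)s}{Ln}\Big\}\ge2^{-9}.
\]
The claimed inequality thus holds on average over the coloring, and hence for some fixed coloring.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:group}:} The upper bound follows from \eqref{eq:dual2} and Lemma \ref{lem:blocks}(ii) with $T=S^c$.

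For the lower bound, take $I$ and the $\phi_i$ from Lemma \ref{lem:colour}. Let $g(J)=-\phi_i$ if $J\cap I=\{i\}$, and let $g(J)=0$ if $|J\cap I|\ne1$. Then $\bar g=0$. The probability $\pi(S)=\Pr(J\cap I=\{i\}\mid S)$ is the same for all $i\in I\setminus S$; put $\pi(S)=0$ if $I\subset S$. We get
\[
g_{S^c}=-\pi(S)\sum_{i\in I\setminus S}\phi_i=\pi(S)\sum_{i\in S\cap I}\phi_i.
\]
If the last sum is nonzero, then $1\le|I\setminus S|\le2u-1$. Given $S$ and $i\in J$, any other index outside $S$ lies in $J$ with probability at most $k/(n-s)$. A union bound gives
\[
\pi(S)\ge\frac k{n-s}\Big\{1-\frac{(2u-2)k}{n-s}\Big\}\ge\frac k{2n}.
\]
By \eqref{eq:dual1}, $\beta_1\ge2^{-11}(kL/n)\R_L\ge2^{-12}(s/n)\R_L$. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:loo}:} Consider first sampling without replacement. For $k=1$,
\begin{equation}\label{eq:compl}
g_{S^c}-\bar g=-\frac{s}{n-s}\,(g_S-\bar g).
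\end{equation}
Apply Lemma \ref{lem:blocks}(ii) to the smaller of $S$ and $S^c$. Then \eqref{eq:dual2} yields $\beta_2\le6m\R_m/(n-s)\le12(s/n)\R_m$. For $s\le n/2$ the lower bound is a case of Theorem \ref{thm:group}. The remaining case follows because \eqref{eq:dual1} and \eqref{eq:compl} give
\[
\beta_1(n,s,1;W)=\frac s{n-s}\,\beta_1(n,n-s,1;W).
\]

Now consider sampling with replacement. Let $f$ be the output on a random resample and $S$ the set of indices it contains. Put $r_i=\one\{i\in S\}$ and $p=\E r_i$, so that $1-p=(1-1/n)^s\ge1/4$. Since $\Delta_i=\E f-\E[f\mid r_i=0]$, we have $(1-p)\Delta_i=\E[(r_i-p)f]$. Thus, for any functionals $\phi_i$,
\begin{equation}\label{eq:boot}
(1-p)\sum_{i=1}^n\ip{\phi_i}{\Delta_i}=\E\Big\langle\sum_{i=1}^n(r_i-p)\phi_i,\ f\Big\rangle.
\end{equation}
For the lower bound, take the $\phi_i$ of Lemma \ref{lem:colour}, with $\phi_i=0$ outside $I$, and take the supremum over $f=f(S)$. This gives $n\beta_1\ge2^{-10}s\R_s$.

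For the upper bound, choose $\phi_i$ with $\|\phi_i\|=\|\Delta_i\|$ and $\ip{\phi_i}{\Delta_i}=\|\Delta_i\|^2$, and put $\delta^2=n^{-1}\sum\|\Delta_i\|^2$. Write
\[
\sum_i(r_i-p)\phi_i=|S|(\phi_S-\bar\phi)+\xi\bar\phi,\qquad\xi=|S|-np.
\]
Given its size, which is at most $s$, the set $S$ is uniform. By Lemmas \ref{lem:blocks}(ii) and \ref{lem:basic}(i), $\E\sigma_W(|S|(\phi_S-\bar\phi))\le6s\R_s\delta$. The scalar $\xi$ has mean zero, and its variance is at most $s/2$ by the Efron--Stein inequality. By Lemma \ref{lem:basic}(iv),
\[
\E\sigma_W(\xi\bar\phi)=\E|\xi|\cdot\E\sigma_W(\eps_1\bar\phi)\le\sqrt{s/2}\;\R_1\delta\le s\R_s\delta.
\]
So \eqref{eq:boot} gives $n\delta^2/4\le7s\R_s\delta$. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor:learn}:} By Theorem \ref{thm:group} and Lemma \ref{lem:basic}(i), both (i) and (ii) are equivalent to $\R_m\to0$. If $W$ $\gamma$-shatters $m$ functionals then $\R_m\ge\gamma$, so $\R_m\to0$ implies (iii). Conversely, under (iii), for each $\gamma>0$ the restriction of $W$ to any $m$ functionals has a $\gamma$-net in the supremum norm of size $\exp(O(\log^2m))$, uniformly over the functionals \cite{ABCH97}. The maximal inequality for sub-Gaussian variables then gives $\limsup\R_m\le\gamma$. The last assertion follows from (F1) and $\R_m(B_X)=\tau_m(X^*)$ if $X$ has nontrivial type, and from Theorem \ref{thm:main}(a) if it does not. \hfill$\blacksquare$

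\subsection{Calculations for the Examples}\label{app:examples}

\noindent\textbf{Proof of Proposition \ref{prop:examples}:} By Theorem \ref{thm:loo} it suffices to show that $\R_m\asymp\min(1,\sqrt{v/m})$. In each case $\R_m\le1$.

Two general observations are needed. First, the supremum defining $\R_m$ may be restricted to any symmetric set of functionals that determines the norm. Indeed, the weak$^*$ closed convex hull of such a set is $B_{X^*}$, and $\E\sigma_W(\sum\eps_i\phi_i)$ is convex and weak$^*$ lower semicontinuous in each $\phi_i$. Second, if $W$ $\gamma$-shatters $v'$ functionals, then $\R_m\ge(\gamma/2)\min(1,\sqrt{v'/m})$. This is immediate for $m\le v'$. For $m>v'$, repeat each functional $\ell=\fl{m/v'}$ times and pad with zeros, which gives $m\R_m\ge\gamma v'\sqrt{\ell/2}$.

(a) Signed point evaluations determine the norm. The upper bound $C\sqrt{V/m}$ is the standard bound for VC classes \cite[Section 8.3]{Vershynin18}. A shattered set gives $V$ functionals that are $1/2$-shattered.

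(b) The supremum over $W$ is a maximum of $d$ Rademacher sums with coefficients in $[-1,1]$, so $\R_m\le\sqrt{2\log d/m}$. The first $\fl{\log_2d}$ binary digits of the index of a point, written as signs, are $1$-shattered by the point masses.

(c) Identify a distribution $\mu$ with $\mu-\delta_0$, with the Kantorovich--Rubinstein norm. This norm is determined by the $1$-Lipschitz functions vanishing at the origin. The supremum over $W$ is then $\sup_x\sum\eps_i\phi_i(x)$. This process has sub-Gaussian increments of scale $\sqrt m\,|x-y|$, so Dudley's inequality \cite[Section 8.1]{Vershynin18} bounds its mean by $C\sqrt{md}$. The ball contains $2^d$ points at mutual distance at least $1/2$. Label them by the sign vectors of length $d$. One quarter of the $j$th sign extends to a $1$-Lipschitz function, and these $d$ functions are $1/4$-shattered.

(d) The dual norm is the nuclear norm, which lies between the Frobenius norm and $\sqrt d$ times the Frobenius norm. Hence $\R_m\le\sqrt{d/m}$. The $d$ diagonal entries are $1$-shattered.

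(e) The dual norm is the operator norm. The bound for matrix Rademacher series \cite[Theorem 4.1.1]{Tropp15} gives $\R_m\le\sqrt{2\log(2d)/m}$. The lower bound follows from (b) applied to diagonal matrices. \hfill$\blacksquare$

\section{Proofs in Section \ref{sec:banach}}

\subsection{Complete and Incomplete Ensembles}\label{app:main}

\noindent\textbf{Proof of Theorem \ref{thm:main}:} (a) Take the vectors of (F1) with $d=\binom ns$, index them by the $s$-subsets, and put $f(S)=e_S$. For every $J$, $\|\Delta_J\|$ is at least $1-\eta$ times the $\ell_1$ distance between the uniform law on $s$-subsets and the same law conditioned on $S\cap J=\emptyset$. That distance is the right side of \eqref{eq:overlap}. Let $\eta\to0$.

\medskip
(b) \emph{Lower bound.} For $k\le s$ this is Theorem \ref{thm:group}. For $W=B_X$, identity \eqref{eq:dual1} reads
\[
\beta_1(n,s,k;B_X)=\beta_1(n,k,s;B_{X^*}).
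\]
For $k\ge s$, apply Theorem \ref{thm:group} to the right side and use $\R_m(B_{X^*})=\tau_m(X^{**})\ge\tau_m(X)$.

\medskip
\emph{Upper bound.} Put $M=\max(s,k)$, $\tau=\tau_{\fl{M/s}}(X)$ and $\tau^*=\tau_{\fl{M/k}}(X^*)$. One of these two numbers equals $1$, and $\Psi=(M/n)\tau\tau^*$.

Suppose first that $M/n>1/(32K)$. If $k\le s$, Theorem \ref{thm:group} gives $\beta_2\le6\tau^*$, because $n-s\ge s$. If $k>s$, Lemma \ref{lem:blocks}(ii) applied to $\Delta_J=\bar f-f_{J^c}$ gives $\beta_2\le8\tau$, because $n-k\ge k$. In both cases $\beta_2\le256K\Psi$.

Now suppose that $\rho=8M/n\le1/(4K)$. Fix $f$, and take $\delta$ and $g$ as in \eqref{eq:dual2}. Independently for each $i\in[n]$, put $i$ in a set $A$ with probability $\rho$, in a set $B$ with probability $\rho$, and in neither otherwise. The sets $A$ and $B$ are disjoint, and each has the product Bernoulli$(\rho)$ law. Define
\[
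F(A)=(f_A-\bar f)\,\one\{|A|\ge M\},\qquad Q(B)=(g_B-\bar g)\,\one\{|B|\ge M\}.
\]
Given its size, each set is uniform. So $\E F(A)=0$, and Lemma \ref{lem:blocks}(ii) gives
\begin{equation}\label{eq:lifted}
\|F\|_2\le8\tau,\qquad\|Q\|_2\le8\tau^*\delta.
\end{equation}

Condition on the sizes of $A$ and $B$, both at least $M$. Draw a uniform $s$-subset $S$ of $A$ and, independently, a uniform $k$-subset $J$ of $B$. By symmetry $(S,J)$ is a uniform disjoint pair, whatever the two sizes are. This gives the identity
\begin{equation}\label{eq:lift}
\E\ip{Q(B)}{F(A)}=\Pr(|A|\ge M,\,|B|\ge M)\ \Gamma(f,g).
\end{equation}
Each size has mean $8M$ and variance at most $8M$. By Chebyshev's inequality, the probability in \eqref{eq:lift} is at least $1-16/49>1/2$.

Let $z=-\rho/(1-\rho)$. Given $B$, the indicators $\one\{i\in A\}$ are independent, and
\[
\E[\one\{i\in A\}-\rho\mid B]=z\,(\one\{i\in B\}-\rho).
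\]
The component $H_jF$ is a combination, with coefficients in $X$, of products of $j$ distinct centered indicators. Hence $\E[F(A)\mid B]=\sum_{j\ge1}z^j(H_jF)(B)$, where the term $j=0$ is absent because $\E F=0$. Since $K|z|\le4K\rho/3\le1/3$, Lemma \ref{lem:pisier} yields
\[
\big\|\E[F(A)\mid B]\big\|_2\le\sum_{j\ge1}(K|z|)^j\,\|F\|_2\le2K\rho\,\|F\|_2.
\]
Combining this with \eqref{eq:dual2}, \eqref{eq:lifted}, \eqref{eq:lift} and the Cauchy--Schwarz inequality,
\[
\delta^2=\Gamma(f,g)\le2\cdot8\tau^*\delta\cdot2K\rho\cdot8\tau=2^{11}K\Psi\,\delta.
\]
This proves the upper bound. \hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:finite}:} By Lemma \ref{lem:blocks}(i), each incomplete ensemble is within $8\tau_N(X)$ of its complete version in $\|\cdot\|_2$. This proves the upper bound. Jensen's inequality given $J$ proves $\beta_1^{(N)}\ge\beta_1$.

Let $x_1,\dots,x_N\in B_X$. Assign each of the values $x_c$ and $-x_c$ to $\fl{\binom ns/(2N)}$ subsets, and assign $0$ to the rest. Then $\bar f=0$, and a random subset receives index $c$ with a probability $\pi\in[1/(2N),1/N]$. The ensemble on $D$ equals $N^{-1}\sum_c\xi_cx_c$, where the signed counts $\xi_c$ satisfy the hypothesis of Lemma \ref{lem:basic}(ii). They have a common absolute mean, which is at least $N\pi(1-\pi)^{N-1}\ge1/(2e)$. The refitted ensemble is independent of the first and has mean zero after averaging over $J$. Therefore $\beta_1^{(N)}\ge(2eN)^{-1}\E\|\sum\eps_cx_c\|$. Take the supremum over the $x_c$. \hfill$\blacksquare$

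\subsection{The Lower Bound for All Estimators}\label{app:opt}

\noindent\textbf{Proof of Theorem \ref{thm:opt}:} Put
\[
b=\fl{s/a}\ge2,\qquad k'=\min(k,\fl{b/2}),\qquad L=\fl{b/(2k')}\ge1.
\]
Either $k'=k$ or $L=1$, so $L\le\fl{s/k}$. Also
\begin{equation}\label{eq:params}
\frac s{8a}\le\frac b4\le k'L\le\frac b2.
\end{equation}
Choose $\phi_1,\dots,\phi_L\in B_{X^*}$ with $\Lambda:=\E\|\sum\eps_i\phi_i\|\ge L\tau_L(X^*)/2$. Then choose $\psi:\{-1,1\}^L\to B_X$ with $\E\ip{\sum\eps_i\phi_i}{\psi(\eps)}\ge\Lambda/2$.

\medskip
\emph{Step 1: the base learner.} Let $\Z=\{0\}\cup([L]\times\{-1,1\})$. For $\theta\in[-1/2,1/2]^L$ define
\[
P_\theta(i,\pm1)=\frac{1\pm\theta_i}{2b},\qquad P_\theta(0)=1-\frac Lb.
\]
Given $b$ observations, let $\eta_i$ be the sign of the first observation with index $i$, or an independent uniform sign if there is none. Let $w_\theta$ be the mean of $\psi(\eta)$ under $P_\theta$.

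The learner $h$ computes $\psi(\eta)$ on $a$ disjoint blocks of $b$ observations and takes the mean. We then average this over the auxiliary signs and over all orderings of the $s$ observations. The result is deterministic, symmetric and $B_X$-valued. By Lemma \ref{lem:blocks}(i) and Jensen's inequality,
\begin{equation}\label{eq:acc}
\|h-w_\theta\|_2\le8\tau_a(X)\quad\text{under every }P_\theta.
\end{equation}

Now let $\theta$ be uniform on $[-1/2,1/2]^L$. The set of indices seen in a block is independent of $\theta$, and it contains $i$ with probability $\nu=1-(1-1/b)^b\ge1/2$. Given this set, the pairs $(\theta_i,\eta_i)$ are independent and each $\eta_i$ is a uniform sign. Moreover $\E[\theta_i\mid\eta_i]$ equals $\eta_i/12$ if $i$ is seen, and $0$ otherwise. Thus $\E[\theta_iw_\theta]=(\nu/12)\E[\eps_i\psi(\eps)]$, and
\begin{equation}\label{eq:signal}
\E\Big\langle\sum_i\theta_i\phi_i,\ w_\theta\Big\rangle\ge\frac\Lambda{48}.
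\end{equation}

\emph{Step 2: reduction to a symmetric estimator.} Let $\gamma$ be the supremum in the statement of the theorem. Let $D\sim P_\theta^n$, and obtain $D'$ by resampling the observations in a uniform $k'$-subset of $J$. Then $D_{-J}=D'_{-J}$, and $(D',J)$ has the law of $(D,J)$. The triangle inequality, with a common seed, gives
\begin{equation}\label{eq:resample}
\E\|G(D)-G(D')\|\le2\gamma.
\end{equation}
Replace $G$ by its average over its seed and over permutations of its arguments. By Jensen's inequality this preserves both faithfulness and \eqref{eq:resample}. So we may assume that $G$ is deterministic and symmetric, and that the resampled positions are the last $k'$.

Let $n'=n-k'+1$, and define
\[
\tilde G(z_1,\dots,z_{n'})=G(z_1,\dots,z_{n'},0,\dots,0),\qquad\mu(\theta)=\E_{P_\theta^{n'}}\tilde G.
\]
The function $\mu$ is a polynomial in $\theta$. By \eqref{eq:params}, any $k'$ or fewer given observations are all zero with probability at least $1-k'L/b\ge1/2$.

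\medskip
\emph{Step 3: faithfulness forces correlation with $\theta$.} Conditioning on the last $k'-1$ observations being zero at most doubles the risk of $G$. So \eqref{eq:acc} gives $\|\mu(\theta)-w_\theta\|\le16\lambda\tau_a(X)\le1/48$ for every $\theta$. The contraction principle gives $\E\|\sum\theta_i\phi_i\|\le\Lambda/2$. With \eqref{eq:signal}, we obtain
\begin{equation}\label{eq:lower}
\E\Big\langle\sum_i\theta_i\phi_i,\ \mu(\theta)\Big\rangle\ge\frac\Lambda{48}-\frac\Lambda{96}=\frac\Lambda{96}.
\end{equation}

\emph{Step 4: stability limits this correlation.} Fix $\theta$ and let $Z\sim P_\theta^{n-k'}$. Consider the event that $D'$ is zero in all of the last $k'$ positions, while $D$ equals $(i,e)$ in one specified position among them and is zero in the others. It has probability at least $\frac12\cdot\frac12\cdot\frac1{4b}$. These events are disjoint as $(i,e)$ and the position vary, and they are independent of the first $n-k'$ observations. By \eqref{eq:resample} and the symmetry of $G$,
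\begin{align*}
2\gamma&\ge\frac{k'}{16b}\sum_{i=1}^L\sum_{e=\pm1}\E\|\tilde G(Z,(i,e))-\tilde G(Z,0)\|\\
&\ge\frac{k'}{16b}\sum_{i=1}^L\E\|\tilde G(Z,(i,1))-\tilde G(Z,(i,-1))\|.
\end{align*}
Differentiating the product measure gives
\[
\partial_i\mu(\theta)=\frac{n'}{2b}\,\E\big[\tilde G(Z,(i,1))-\tilde G(Z,(i,-1))\big].
\]
Hence $\sum_i\|\partial_i\mu(\theta)\|\le16n\gamma/k'$ for every $\theta$. For uniform $\theta$, integration by parts gives $\E[\theta_i\mu(\theta)]=\E[\frac12(\frac14-\theta_i^2)\,\partial_i\mu(\theta)]$. Therefore
\[
\E\Big\langle\sum_i\theta_i\phi_i,\ \mu(\theta)\Big\rangle\le\frac18\,\E\sum_i\|\partial_i\mu(\theta)\|\le\frac{2n\gamma}{k'}.
\]
Comparing with \eqref{eq:lower}, and using \eqref{eq:params} and $L\le\fl{s/k}$, we conclude that
\[
\gamma\ge\frac{k'\Lambda}{192\,n}\ge\frac{k'L}{384\,n}\,\tau_L(X^*)\ge\frac1{3072\,a}\cdot\frac sn\,\tau_{\fl{s/k}}(X^*).
\]
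This is the claimed bound. \hfill$\blacksquare$

\end{document}
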